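# Lossless Policy Improvement from Sampled Look-ahead in Zero-sum, Discounted Markov Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Savagaonkar, Givan, and Chong showed that Nash look-ahead with a sampled Q-function, accurate to $\epsilon$ with probability $1-\delta$, nearly dominates its base policy and nearly contracts toward the equilibrium value. Both statements carry the error $2(\epsilon+2\delta V_{\max})/(1-\gamma)$. For any fully mixed base policy and any $\delta<1/2$, we give a look-ahead rule whose state-wise error is exactly zero, even when the samples are biased. Its contraction error is $(4+\eta)\epsilon$ for any chosen $\eta>0$, and the constant 4 is optimal. We then determine the cost of such lossless improvement for policy rollout. If exact look-ahead gains $g$ in one step, then a gain of $\psi(g)$, with $\psi$ convex, can be guaranteed at finite expected cost if and only if $\int_0\psi(t)t^{-4}\,dt$ converges. Hence one sampling budget strictly improves every fully mixed non-Nash policy, however close to equilibrium, and harms no state. Unlike in Markov decision processes, no rule with a bounded number of samples can do this.

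**Keywords:** zero-sum Markov games, policy rollout, monotone policy improvement, Bernoulli factories

## 1. Introduction

In a Markov decision process (MDP), acting greedily with respect to the Q-function of a policy lowers the value at no state (Puterman, 1994). When the state space is large, the Q-function can be estimated by simulation at the current state only. This is the idea behind policy rollout (Tesauro and Galperin, 1996; Bertsekas and Castañon, 1999) and sparse sampling (Kearns et al., 1999).

In a zero-sum Markov game (Shapley, 1953), a policy is judged by its security level, and the greedy step solves a matrix game. Kearns et al. (2000) carried sparse sampling over to games. Chang and Marcus (2001) studied rollout in games, and Pérolat et al. (2015, 2016) analyzed how approximation errors propagate through repeated steps.

Our starting point is the look-ahead approximation theorem of Savagaonkar, Givan, and Chong (n.d., Theorem 12), whom we abbreviate SGC. Suppose that, at each state, a sampled Q-function is within $\epsilon$ of the Q-function of $\pi^A$ against a best response, with probability at least $1-\delta$. They prove that the look-ahead policy $\tilde\pi^A$ satisfies

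$$
V^s_{\tilde\pi^A}\ge V^s_{\pi^A}-\frac{2(\epsilon+2\delta V_{\max})}{1-\gamma},\qquad
|V^*-V^s_{\tilde\pi^A}|_\infty\le\gamma|V^*-V^s_{\pi^A}|_\infty+\frac{2(\epsilon+2\delta V_{\max})}{1-\gamma}. \tag{1}
$$

So the new policy may be worse than the old one. Moreover, the sampling needed to ensure progress depends on the unknown distance of $\pi^A$ from equilibrium.

The closest later result is due to Weisz et al. (2022). For MDPs, they change an action only when the estimates certify an improvement, and obtain errors $0$ and $4\epsilon$ in (1). Their hypothesis is that every estimate used is accurate, which corresponds to $\delta=0$. A policy that samples afresh at every decision does not meet this hypothesis. For such policies in cooperative games, Lerer et al. (2020) bound the loss by a term of order $N^{-1/2}$ with $N$ rollouts. Oren et al. (2026) design an improvement operator for noisy evaluation in MDPs and prove convergence as the noise vanishes.

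In this paper, we remove the state-wise error altogether for $\delta>0$. A statistical test will sometimes accept a bad proposal. We cancel those acceptances exactly, by occasionally moving the action distribution slightly *away* from the proposal. Section 3 proves the resulting theorem. Section 4 applies the method to rollout and proves matching lower bounds, which separate games from MDPs. Section 5 removes the need for a best-response policy.

## 2. Definitions, Notation, and Technical Background

We follow the notation of SGC. The game has a countable state space $\mathbb X$, finite action sets $\mathbb A$ and $\mathbb B$ with $|\mathbb A|\ge2$, rewards $|R|\le R_{\max}$, and discount factor $\gamma\in(0,1)$. Player $A$ maximizes. We put $V_{\max}=R_{\max}/(1-\gamma)$ and $t_+=\max\{t,0\}$. Constants hidden by $O(\cdot)$ and $\Omega(\cdot)$ are universal.

For a matrix $M$ and a distribution $z$ on $\mathbb A$, let

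$$
\operatorname{sec}(M,z)=\min_b\sum_a z(a)M(a,b),\qquad \operatorname{NashVal}(M)=\max_z\operatorname{sec}(M,z),
$$

and let $\operatorname{Nash}_A(M)$ be a maximizer. The function $\operatorname{sec}$ is concave in $z$. Both functions are 1-Lipschitz in $M$ for the entrywise norm $|\cdot|_\infty$.

The security level of an $A$-policy is $V^s_{\pi^A}=\min_{\pi^B}V_{\pi^A,\pi^B}$. The equilibrium value $V^*$ is the fixed point of the minimax operator $T$, which is a $\gamma$-contraction. We write $\Delta(\pi^A)=|V^*-V^s_{\pi^A}|_\infty$.

Throughout, $\pi^A$ is a stationary base policy, $\pi^B$ is a stationary best response to it, and $V=V^s_{\pi^A}$. The action distribution of $\pi^A$ at $x$ is $p_x$, and $\kappa_x=\min_a p_x(a)\le1/2$. We call $\pi^A$ *fully mixed* if every $\kappa_x$ is positive. With $x'$ the random next state, put

$$
M_x(a,b)=Q_{\pi^A,\pi^B}(x,a,b)=R(x,a,b)+\gamma E\,V(x').
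$$

Then $\operatorname{sec}(M_x,p_x)=V(x)$ and $\operatorname{NashVal}(M_x)=(TV)(x)$. The one-step gain of exact look-ahead is

$$
g(x)=(TV)(x)-V(x)\in[0,2V_{\max}].
$$

A *rule* is a randomized procedure that is given $x$ and $p_x$, draws fresh samples, stops almost surely, and outputs an action. The distributions $\nu_x$ of its output form a stationary policy $\tilde\pi^A$. As in SGC, the opponent may know this policy but does not see the samples.

**Definition 1** *A rule is* lossless *if $V^s_{\tilde\pi^A}\ge V$ at every state. A* gain profile *is a convex function $\psi$ on $[0,\infty)$ with $0\le\psi(t)\le t$. A rule* achieves *$\psi$ if $V^s_{\tilde\pi^A}(x)\ge V(x)+\psi(g(x))$ for all $x$.*

Gain profiles are nondecreasing and 1-Lipschitz. The following proposition, proven in Appendix A, reduces our task to a single state.

**Proposition 2** *Let $\psi$ be a gain profile and $\lambda\ge0$. Suppose that $\operatorname{sec}(M_x,\nu_x)\ge V(x)+\psi(g(x))-(1-\gamma)\lambda$ for all $x$. Then*

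$$
V^s_{\tilde\pi^A}\ge V+\psi(g)-\lambda,\qquad
\Delta(\tilde\pi^A)\le\Delta(\pi^A)-\psi\big((1-\gamma)\Delta(\pi^A)\big)+\lambda .
$$

We also use three standard facts. The first is from Hoeffding (1963). For the others, see Cesa-Bianchi and Lugosi (2006, Appendix A and Theorem 2.2).

**Proposition 3**

*(a) The average of $n$ independent $[0,1]$-valued variables exceeds its mean by $t>0$ or more with probability at most $e^{-2nt^2}$. The same holds for sampling without replacement.*

*(b) Consider $J$ martingales started at zero, each with $n$ increments that lie conditionally in intervals of length $2c$. The expected maximum of their final values is at most $c\sqrt{2n\ln J}$.*

*(c) Exponential weights on $J$ actions, with rate $c^{-1}\sqrt{2\ln J/n}$, has regret at most $c\sqrt{2n\ln J}$ on every sequence of $n$ payoff vectors in $[-c,c]^J$.*

## 3. A Lossless Approximation Result for Markov Games

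### 3.1 The Concept of Signed Look-ahead

Let $p$ be the base distribution and $z$ a proposed replacement. We will play $p+W(z-p)$ for a random weight $W$. If $z$ is worse than $p$, we want $EW$ to be exactly zero. Misleading samples will sometimes make $W$ positive, so $W$ must sometimes be negative. This is permissible as long as $W\ge-\min_a p(a)$.

We build $W$ from a coin that tests the proposal. Given $\kappa\in(0,1/2]$, put

$$
n_k=8^k\lceil72\ln(16/\kappa)\rceil,\qquad t_k=\frac13+\frac{2^{-k}}6\qquad(k\ge0).
$$

Let $w_k=4^{-2^k}$ for $k\ge1$, and $w_0=1-\sum_{k\ge1}w_k$. Write $S_n$ for the number of heads in the first $n$ flips, and define

$$
\mathfrak E_k=\{S_{n_j}\ge t_jn_j\text{ for all }0\le j\le k\}.
$$

For $k\ge1$, let $h_k(i)$ be the fraction of the sequences of length $n_k$ with $i$ heads that lie in $\mathfrak E_{k-1}\setminus\mathfrak E_k$. Set $h_0=0$. These numbers do not depend on the bias of the coin, and Pascal's recursion computes them in $O(n_k^2)$ arithmetic operations.

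> **Function:** weight(coin, $\kappa$)
> 1. Draw $K$ with $P[K=k]=w_k$, and flip the coin $n_K$ times.
> 2. Return $W=\mathbf 1_{\mathfrak E_0}-h_K(S_{n_K})/w_K$.
>
> **Function:** switch($p,z,\hat d,s,\kappa$)
> 1. Define a coin that draws a fresh copy of the estimate $\hat d$ and shows heads if $\hat d\ge3s$.
> 2. Let $W$ = weight(coin, $\kappa$), and return an action drawn from $p+W(z-p)$.

*Figure 1: The signed switch. The* truncated *switch flips $n_0$ times and uses $W=\mathbf 1_{\mathfrak E_0}$.*

Up to an affine change, the first function is a Bernoulli factory in the sense of Keane and O'Brien (1994). Conditioning on the number of heads is a device from that literature (Nacu and Peres, 2005; Łatuszyński et al., 2011). Sampling one term of a series is a standard debiasing method (Rhee and Glynn, 2015). Dughmi et al. (2017) used Bernoulli factories in a similar spirit, to make incentive compatibility exact.

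**Lemma 4** *Let the coin show heads with probability $q$. Then $W\in[-\kappa,1]$, and the expected number of flips is at most $2n_0$. The mean $\phi(q)=EW$ lies in $[0,1]$, vanishes for $q\le1/3$, and satisfies $\phi(q)\ge1-2(1-q)$.*

**Proof.** Let $k\ge1$. If $i\ge t_kn_k$, then $h_k(i)=0$. Otherwise, given $S_{n_k}=i$, the first $n_{k-1}$ flips are a sample without replacement from a population with mean below $t_k$. On $\mathfrak E_{k-1}$ their average is at least $t_{k-1}=t_k+2^{-k}/6$. Proposition 3(a) gives

$$
h_k(i)\le\exp\!\Big(-\frac{2n_{k-1}4^{-k}}{36}\Big)=\exp\!\Big(-\frac{2^kn_0}{144}\Big)\le\Big(\frac\kappa{16}\Big)^{2^{k-1}}\le\kappa w_k. \tag{2}
$$

Hence $W\in[-\kappa,1]$. Since $w_k\le16^{-k}$, we also have $En_K\le2n_0$.

Now $Eh_k(S_{n_k})=P[\mathfrak E_{k-1}\setminus\mathfrak E_k]$, so

$$
\phi(q)=P[\mathfrak E_0]-\sum_{k\ge1}P[\mathfrak E_{k-1}\setminus\mathfrak E_k]=P\Big[\bigcap_k\mathfrak E_k\Big]\in[0,1]. \tag{3}
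$$

If $q\le1/3$, then $P[\mathfrak E_k]\le\exp(-2^kn_0/18)\to0$, so $\phi(q)=0$.

Finally, if some $\mathfrak E_k$ fails, then $1-S_n/n>1/2$ for some $n$. The sequence $1-S_n/n$ is a nonnegative reverse martingale with mean $1-q$. By Doob's inequality, this event has probability at most $2(1-q)$. ∎

**Lemma 5** *Let $|M|_\infty\le V_{\max}$ and $d\le\operatorname{sec}(M,z)-\operatorname{sec}(M,p)$. Suppose $E|\hat d-d|\le s$, where $s>0$. If $\kappa\le\min_ap(a)$, the switch is well defined, and its action distribution $\nu$ satisfies*

$$
\operatorname{sec}(M,\nu)\ge\operatorname{sec}(M,p)+(d-5s)_+ .
$$

*For arbitrary $p$, the truncated switch satisfies this bound with $2\kappa V_{\max}$ subtracted.*

**Proof.** The entries of $p+W(z-p)$ sum to one. They are clearly nonnegative when $W\in[0,1]$, and they are at least $p(a)-\kappa\ge0$ when $W<0$. Thus $\nu=p+\phi(q)(z-p)$, and concavity gives $\operatorname{sec}(M,\nu)\ge\operatorname{sec}(M,p)+\phi(q)d$.

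If $d\le0$, Markov's inequality gives $q\le1/3$, so $\phi(q)d=0$. If $0<d\le5s$, then $\phi(q)d\ge0$. If $d>5s$, Markov's inequality gives $1-q\le s/(d-3s)$, so

$$
\phi(q)d\ge\Big(1-\frac{2s}{d-3s}\Big)(d-3s)=d-5s .
$$

For the truncated switch, the mean weight is $P[\mathfrak E_0]$, which lies in $[\phi(q),\phi(q)+\kappa]$ by (2) and (3). The extra weight multiplies $\operatorname{sec}(M,z)-\operatorname{sec}(M,p)\ge-2V_{\max}$. ∎

We next let a sampled matrix supply both the proposal and the test, keeping its bias $\beta$ separate from its noise $\sigma$.

**Lemma 6** *Suppose we can draw independent copies of a random matrix $\hat M$. Suppose that for known $\beta\ge0$ and $\sigma>0$, and some unknown fixed matrix $M^\circ$,*

$$
|M^\circ-M_x|_\infty\le\beta,\qquad E|\hat M-M^\circ|_\infty\le\sigma .
$$

*If $\kappa_x>0$, then $O(\ln(1/\kappa_x))$ expected copies suffice to draw an action whose distribution satisfies*

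$$
\operatorname{sec}(M_x,\nu_x)\ge V(x)+\big(g(x)-4\beta-12\sigma\big)_+ .
$$

*For arbitrary $p_x$ and $\kappa\in(0,1/2]$, $O(\ln(1/\kappa))$ copies give this bound with $2\kappa V_{\max}$ subtracted.*

**Proof.** Use one copy to form $z=\operatorname{Nash}_A(\hat M)$, and put

$$
d=\operatorname{sec}(M^\circ,z)-\operatorname{sec}(M^\circ,p_x)-2\beta .
$$

The Lipschitz property gives three inequalities:

$$
\begin{aligned}
d&\le\operatorname{sec}(M_x,z)-\operatorname{sec}(M_x,p_x),\\
\operatorname{sec}(M^\circ,z)&\ge\operatorname{NashVal}(M^\circ)-2|\hat M-M^\circ|_\infty,\\
\operatorname{NashVal}(M^\circ)-\operatorname{sec}(M^\circ,p_x)&\ge g(x)-2\beta .
\end{aligned}
$$

The last two imply $Ed\ge g(x)-4\beta-2\sigma$.

Define $\hat d$ by replacing $M^\circ$ with a fresh copy of $\hat M$ in the formula for $d$. Given $z$, its expected absolute error is at most $2\sigma$. Apply Lemma 5 conditionally on $z$, with $s=2\sigma$ and $\kappa=\kappa_x$, and then average over $z$. Concavity of $\operatorname{sec}$ and Jensen's inequality give

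$$
\operatorname{sec}(M_x,\nu_x)-V(x)\ge E(d-10\sigma)_+\ge(g(x)-4\beta-12\sigma)_+ .
$$

The same argument with the truncated switch gives the last claim. ∎

### 3.2 The Lossless Look-ahead Theorem

Our main theorem makes the same assumptions on the sampled Q-function as the theorem of SGC. In particular, the samples may be biased.

**Theorem 7** *Let $F$ be a Q-function distribution such that $\boldsymbol Q\sim F$ is almost surely bounded by $V_{\max}$ and, for each $x$,*

$$
P\big[\,|\boldsymbol Q(x,\cdot,\cdot)-Q_{\pi^A,\pi^B}(x,\cdot,\cdot)|_\infty<\epsilon\,\big]\ge1-\delta .
$$

*Choose $\zeta$ and $D$ in either of the following ways:*

*(i) $\zeta=12(\epsilon+2\delta V_{\max})$ and $D=1$;*

*(ii) for $\delta<1/2$ and any $\eta\in(0,1]$,*

$$
\zeta=(4+\eta)\epsilon,\qquad D=\frac{\ln(2|\mathbb A||\mathbb B|)\,\ln(2+V_{\max}/(\eta\epsilon))}{\eta^2(1-2\delta)^2}.
$$

*If $\pi^A$ is fully mixed, there is a rule that uses $O(D\ln(1/\kappa_x))$ expected independent draws of $\boldsymbol Q(x,\cdot,\cdot)$ at state $x$, and whose policy satisfies*

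$$
V^s_{\tilde\pi^A}(x)\ge\max\big\{V^s_{\pi^A}(x),\ (TV^s_{\pi^A})(x)-\zeta\big\}\quad\text{for all }x\in\mathbb X,
$$

$$
|V^*-V^s_{\tilde\pi^A}|_\infty\le\gamma|V^*-V^s_{\pi^A}|_\infty+\zeta .
$$

*For an arbitrary stationary $\pi^A$ and any $\lambda>0$, both bounds hold with an additional error $\lambda$, using $O\big(D\ln(2+V_{\max}/((1-\gamma)\lambda))\big)$ draws.*

**Proof.** We construct, from $O(D)$ draws, a matrix $\hat M$ as in Lemma 6 with $4\beta+12\sigma\le\zeta$. Proposition 2 with $\psi(t)=(t-\zeta)_+$ then gives the result. For the last claim, take $\kappa=\min\{1/2,(1-\gamma)\lambda/(2V_{\max})\}$ in Lemma 6.

In case (i), let $\hat M$ be a single draw, with $M^\circ=M_x$, $\beta=0$, and $\sigma=\epsilon+2\delta V_{\max}$.

In case (ii), let $\delta'=\min\{1/2,\eta\epsilon/(112V_{\max})\}$. Let $Y$ be the entrywise median of $k$ draws, where $k$ is the least odd integer not below $2(1-2\delta)^{-2}\ln(1/\delta')$. If more than half of the draws are $\epsilon$-accurate, so is $Y$. By Proposition 3(a), the event $\mathfrak G=\{|Y-M_x|_\infty<\epsilon\}$ therefore has probability at least $1-\delta'$.

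Let $\hat M$ be the average of $r=\lceil1152\eta^{-2}\ln(2|\mathbb A||\mathbb B|)\rceil$ independent copies of $Y$, and let $M^\circ=EY$. We may take $\beta=\epsilon+2\delta'V_{\max}$.

To bound the noise, split $Y-M_x$ into its parts on $\mathfrak G$ and off $\mathfrak G$. The first part has entries in $[-\epsilon,\epsilon]$, so Proposition 3(b) applies to its centered entries and their negatives. The second part has expected norm at most $2\delta'V_{\max}$, which at most doubles on centering. We may therefore take

$$
\sigma=\epsilon\sqrt{2\ln(2|\mathbb A||\mathbb B|)/r}+4\delta'V_{\max}\le\eta\epsilon/24+4\delta'V_{\max}.
$$

Then $4\beta+12\sigma\le4\epsilon+\eta\epsilon/2+56\delta'V_{\max}\le\zeta$, and $kr=O(D)$. ∎

The next proposition shows that a new rule was needed, that the constant 4 is optimal, and that full mixing cannot be dropped.

**Proposition 8** *Let $\epsilon\le R_{\max}/4$, and consider rules that learn about the game only through $F$.*

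*(a) Ordinary Nash look-ahead can lose an amount arbitrarily close to $2\epsilon/(1-\gamma)$.*

*(b) No lossless rule guarantees $\Delta(\tilde\pi^A)\le\gamma\Delta(\pi^A)+\zeta$ with $\zeta<4\epsilon$ for all fully mixed base policies, even when $\delta=0$.*

*(c) If $0<\delta<1$, there is a game with a non-Nash deterministic base policy that no lossless rule improves.*

**Proof.** Take one state, two actions for $A$, one action for $B$, and $p=(1-\rho,\rho)$. Any vector $M$ with $|M|_\infty\le R_{\max}/2$ is the Q-function for the rewards $R(a)=M(a)-\gamma\,p\cdot M$.

Choose $\alpha,\alpha'>0$ with $\alpha+\alpha'<\epsilon$. The point mass at $(-\alpha,\alpha)$ is an admissible $F$ both for $M'=(\alpha',-\alpha')$ and for $M''=(-2\alpha,2\alpha)$.

(a) Under $M'$, ordinary look-ahead plays action 2 and loses $2\alpha'(1-\rho)/(1-\gamma)$. Let $\alpha'\to\epsilon$ and $\rho\to0$.

(b) Because of $M'$, a lossless rule cannot raise the probability of action 2. Under $M''$ we then have

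$$
\Delta(\tilde\pi^A)\ge\Delta(\pi^A)=\gamma\Delta(\pi^A)+4\alpha(1-\rho).
$$

Let $\alpha\to\epsilon$ and $\rho\to0$.

(c) Take $\rho=0$. In each of the two games, let $F$ return the true vector with probability $1-\delta$ and the other vector otherwise. The same finite sequences of draws are possible in both games. A lossless rule plays action 2 with probability zero under $M'$, and hence also under $M''$. ∎

Theorem 7 improves (1) in the following respects.

1. For fully mixed policies, the state-wise error is zero. For other policies, it can be made exponentially small in the number of draws, with $\epsilon$ and $\delta$ unchanged.
2. The contraction error has no factor $1/(1-\gamma)$. In case (ii) it also has no term in $\delta$, and for small $\eta$ it is below the error in (1) whenever $\gamma>1/2$.

In exchange, the rule must know $\epsilon$ and $\delta$, and it draws from $F$ several times.

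The idea of switching only on a certified gain, and the error $4\epsilon$ that results for MDPs, are due to Weisz et al. (2022). Mixing with the base policy goes back to Kakade and Langford (2002). Theorem 7 goes beyond the result of Weisz et al. in two ways.

1. Nearly half of the estimates may be arbitrarily wrong, yet the conclusion has no failure probability.
2. It applies to games, where Theorem 11 below exhibits an obstruction that MDPs do not have.

## 4. Lossless Policy Rollout for Markov Games

### 4.1 The Algorithm

We now assume a simulator that returns a random next state, together with access to $\pi^A$ and $\pi^B$.

The function $\operatorname{sample}(x,a,b)$ starts with $\langle a,b\rangle$ at $x$ and then follows $\langle\pi^A,\pi^B\rangle$. Before each transition it stops with probability $1-\gamma$, and returns the current reward divided by $1-\gamma$. Its output has mean $M_x(a,b)$ and is bounded by $V_{\max}$. It makes $\gamma/(1-\gamma)$ simulator calls in expectation.

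Let $\psi$ be a gain profile for which

$$
I(\psi)=\int_0^\infty\frac{\psi(t)}{t^4}\,dt
$$

is finite. Its right derivative $\psi'$ is nondecreasing, takes values in $[0,1]$, and vanishes at zero. It is therefore the distribution function of a random accuracy $\Theta\in(0,\infty]$. By Tonelli's theorem,

$$
\psi(t)=E(t-\Theta)_+,\qquad I(\psi)=\tfrac16E\,\Theta^{-2}. \tag{4}
$$

Figure 2 gives the algorithm. Step 2 is the randomized self-play method for matrix games (Grigoriadis and Khachiyan, 1995; Nemirovski et al., 2009).

> **Function:** losslessRollout($x,\psi$)
> 1. Draw $\Theta$. If $\Theta\ge2V_{\max}$, return an action drawn from $p_x$.
> 2. Run exponential weights for both players for $N_1=\lceil64V_{\max}^2\ln(2|\mathbb A||\mathbb B|)/\Theta^2\rceil$ rounds. In round $i$, draw $a_i$ and $b_i$ from their current distributions $y_i$ and $y_i'$. Give $A$ the payoff vector $(\operatorname{sample}(x,a,b_i))_a$, and give $B$ the payoff vector $(-\operatorname{sample}(x,a_i,b))_b$. Let $z$ be the average of the $y_i$.
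> 3. Define $\hat d$ as follows, with $N_2=\lceil800V_{\max}^2\ln(2|\mathbb B|)/\Theta^2\rceil$. For each $b$, average $N_2$ values of $\operatorname{sample}(x,a,b)$ with fresh $a\sim z$, and take the minimum over $b$. Subtract the same quantity computed with $p_x$ in place of $z$.
> 4. Return switch($p_x,z,\hat d,\Theta/10,\kappa_x$).

*Figure 2: The lossless rollout algorithm.*

### 4.2 A Policy-improvement Result

Write $\Lambda(\kappa)=|\mathbb A|+|\mathbb B|\ln(1/\kappa)$.

**Theorem 9** *Let $\pi^A$ be fully mixed and $I(\psi)<\infty$. The algorithm achieves $\psi$, and*

$$
\Delta(\tilde\pi^A)\le\Delta(\pi^A)-\psi\big((1-\gamma)\Delta(\pi^A)\big).
$$

*Its expected number of simulator calls at $x$ is*

$$
O\Big(\Lambda(\kappa_x)\ln(2|\mathbb A||\mathbb B|)\,\frac{V_{\max}^2}{1-\gamma}\,I(\psi)\Big).
$$

**Proof.** Condition on $\Theta<2V_{\max}$, and write $M=M_x$. Given the past, the payoff vector of $A$ in round $i$ has mean $My_i'$. Parts (b) and (c) of Proposition 3 give

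$$
N_1\operatorname{NashVal}(M)\le E\max_a\sum_i(My_i')(a)\le E\sum_iy_i^\top My_i'+2V_{\max}\sqrt{2N_1\ln|\mathbb A|}.
$$

The same argument for $B$ gives

$$
N_1E\operatorname{sec}(M,z)\ge E\sum_iy_i^\top My_i'-2V_{\max}\sqrt{2N_1\ln|\mathbb B|}.
$$

Hence $d=\operatorname{sec}(M,z)-V(x)$ satisfies

$$
Ed\ge g(x)-4V_{\max}\sqrt{\ln(|\mathbb A||\mathbb B|)/N_1}\ge g(x)-\Theta/2 .
$$

Given $z$, Proposition 3(b) also yields

$$
E|\hat d-d|\le2V_{\max}\sqrt{2\ln(2|\mathbb B|)/N_2}\le\Theta/10 .
$$

By Lemma 5, concavity, and Jensen's inequality, the action distribution given $\Theta$ secures at least $V(x)+(g(x)-\Theta)_+$ in $M$. This also holds when $\Theta\ge2V_{\max}$, because $g\le2V_{\max}$. Average over $\Theta$, and apply (4) and Proposition 2.

Given $\Theta<2V_{\max}$, the expected number of calls to sample is at most

$$
(|\mathbb A|+|\mathbb B|)N_1+4n_0|\mathbb B|N_2=O\big(\Lambda(\kappa_x)\ln(2|\mathbb A||\mathbb B|)V_{\max}^2/\Theta^2\big).
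$$

The number of these calls depends only on $\Theta$ and $K$, so it is independent of their lengths. The cost bound now follows from (4). ∎

The profile $(t-\epsilon)_+$ has $I=1/(6\epsilon^2)$. At the same order of cost we can also make the improvement strict.

**Corollary 10** *Let $\pi^A$ be fully mixed and $\epsilon>0$. There is a rule making*

$$
O\Big(\frac{\Lambda(\kappa_x)\ln(2|\mathbb A||\mathbb B|)V_{\max}^2}{(1-\gamma)\epsilon^2}\Big)
$$

*expected simulator calls that achieves a profile $\psi\ge(t-\epsilon)_+$ with*

$$
\psi(t)\ge\frac{t^3}{50\,\epsilon^2\log_2^2(8\epsilon/t)}\qquad(0<t\le\epsilon).
$$

*In particular, the rule is lossless, and $\Delta(\tilde\pi^A)<\Delta(\pi^A)$ whenever $\pi^A$ is not a Nash policy.*

**Proof.** Let $P[\Theta=2^{-j}\epsilon]=c_04^{-j}/(j+1)^2$ for $j\ge0$. The normalizing constant $c_0$ lies in $[3/4,1]$. Then $\Theta\le\epsilon$ and $E\Theta^{-2}<2/\epsilon^2$. For $t\le\epsilon$, the term $j=\lceil\log_2(2\epsilon/t)\rceil$ of $E(t-\Theta)_+$ gives the stated bound. Apply Theorem 9. ∎

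### 4.3 Proof of Near-optimality

Fix $\gamma\in[1/2,1)$, $R_{\max}$, action sets with $|\mathbb A|,|\mathbb B|\ge2$, and a distribution $p$ with least entry $\kappa>0$. The base policy plays $p$ at every state.

A rule may know the states, the rewards, and a best response, and it may query the simulator adaptively at any state. Its guarantees must hold in every game with these parameters. Its *cost* is the supremum, over games and states, of its expected number of calls.

**Theorem 11**

*(a) For $\epsilon\le V_{\max}/100$, every rule achieving $(t-\epsilon)_+$ has cost*

$$
\Omega\Big(\frac{\Lambda(\kappa)V_{\max}^2}{(1-\gamma)\epsilon^2}\Big).
$$

*(b) Every rule achieving a gain profile $\psi$ has cost*

$$
\Omega\Big(\frac{V_{\max}^2}{1-\gamma}\int_0^{V_{\max}/30}\frac{\psi(t)}{t^4}\,dt\Big).
$$

*Consequently, $\psi$ is achievable at finite cost if and only if $I(\psi)<\infty$.*

*(c) Suppose that, in each game and at each state, the number of calls of a lossless rule is bounded, or merely has a finite exponential moment. Then there is a game with $\max_xg(x)\ge V_{\max}/12$ in which the rule improves no state.*

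We need a lemma on sequential estimation, proven in Appendix A. Its second part is an argument of Nacu and Peres (2005). Its first part is related to the results of Holtz et al. (2011), who link running time to Hölder smoothness. Here the running time is controlled at a single parameter value only.

**Lemma 12** *A randomized procedure reads independent signs with mean $u\in(-1,1)$. For every $u$, it stops almost surely, after $\tau$ signs, and outputs a number in $[-1,1]$ with mean $m(u)$. Suppose that $m(u)=0$ for all $u<0$. Then*

$$
\int_0^{1/5}\frac{|m(u)|}{u^3}\,du=O(E_0\tau).
$$

*If $\tau$ has a finite exponential moment for each $u$, then $m$ vanishes identically.*

**Proof of Theorem 11.** For a matrix $U$ with entries in $[-1,1]$, we define a game with states $x_0$, $y_{ab}$, $+$, and $-$. The use of slowly exiting states follows Azar et al. (2013).

- At $x_0$, the pair $\langle a,b\rangle$ leads to $y_{ab}$. Actions matter nowhere else.
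- The state $y_{ab}$ repeats with probability $\gamma$. Otherwise it moves to $\pm$ with conditional probability $(1\pm U(a,b))/2$.
- The states $\pm$ are absorbing, with rewards $\pm R_{\max}$. All other rewards are zero.

Solving the value equations gives $M_{x_0}=LU$, where

$$
L=\frac{\gamma^2V_{\max}}{1+\gamma}\ge\frac{V_{\max}}6 .
$$

We only use matrices for which $p^\top U$ has equal entries. Every $B$-policy is then a best response, so we supply the same one in all games.

Let $p(a^*)=\kappa$. Put $\chi(a^*)=1$, and $\chi(a)=-\kappa/(1-\kappa)$ for $a\ne a^*$, so that $p\cdot\chi=0$ and $|\chi|\le1$. Write $\nu=\nu_{x_0}$ and

$$
m=\nu\cdot\chi=\frac{\nu(a^*)-\kappa}{1-\kappa}.
$$

If $U(a,b)=\chi(a)u_b$, then $V(x_0)=0$ and $V^s_{\tilde\pi^A}(x_0)=L\min_b(u_bm)$. For a rule achieving $\psi$, this has two consequences:

$$
\text{if the }u_b\text{ take both signs, then } m=0; \tag{5}
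$$

$$
\text{if }\min_bu_b=u>0,\text{ then } g(x_0)=Lu\text{ and } m\ge\frac{\psi(Lu)}{Lu}. \tag{6}
$$

(a) Let $u=8\epsilon/L\le1/2$. Changing $U(a,b)$ from $u$ to $-u$, or from $0$ to $u$, contributes relative entropy at most $4(1-\gamma)u^2$ per call at $y_{ab}$.

We use the change-of-measure inequality (Kaufmann et al., 2016, Lemma 1). Let $N$ count the calls at the changed states, and let an output event have probabilities $P$ before the change and $P'$ after it. Then

$$
4(1-\gamma)u^2\,EN\ge\operatorname{kl}(P,P'), \tag{7}
$$

where the expectation is taken in the original game and $\operatorname{kl}$ is the binary relative entropy.

Start from $U(a,b)=\chi(a)u$. By (6), $\nu(a^*)\ge m\ge7/8$. Negating any one column forces $\nu(a^*)=\kappa$, by (5). Moreover,

$$
\operatorname{kl}(7/8,\kappa)\ge\tfrac78\ln(1/\kappa)-0.38\ge\tfrac14\ln(1/\kappa).
$$

Summing (7) over the columns shows that the cost is at least $|\mathbb B|\ln(1/\kappa)/(16(1-\gamma)u^2)$.

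Next start from $U=0$. At least $|\mathbb A|-1$ actions have $\nu(a)\le1/2$. If we set the row of such an action to $u$, the guarantee requires $Lu\,\nu(a)\ge Lu-\epsilon$, that is, $\nu(a)\ge7/8$. Since $\operatorname{kl}(1/2,7/8)\ge1/4$, summing (7) over these rows shows that the cost is at least $(|\mathbb A|-1)/(16(1-\gamma)u^2)$. The two bounds together give (a).

(b) Take $U(a,b)=\chi(a)u_b$, with $u_1=u\in(-1,1)$ and $u_b=1$ for $b\ne1$. The simulator can be run from independent signs with mean $u$. Each exit from a state $y_{a1}$ consumes one sign, which is multiplied by an independent sign with mean $\chi(a)$.

Each call consumes a sign with conditional probability at most $1-\gamma$. So $E_0\tau$ is at most $1-\gamma$ times the cost.

Let the output be $\chi$ of the chosen action. By (5), Lemma 12 applies, and by (6),

$$
L^2\int_0^{L/5}\frac{\psi(t)}{t^4}\,dt\le\int_0^{1/5}\frac{m(u)}{u^3}\,du=O(E_0\tau).
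$$

This proves the bound. The integral $I(\psi)$ always converges at infinity, so the equivalence follows from Theorem 9.

(c) In the same family, the second part of Lemma 12 gives $m(1/2)=0$. For $u=1/2$ the rule therefore improves no state, although $g(x_0)=L/2\ge V_{\max}/12$. ∎

### 4.4 Discussion

To make the errors in (1) at most $\epsilon$, the analysis of SGC uses on the order of $|\mathbb A||\mathbb B|V_{\max}^2/((1-\gamma)^3\epsilon^2)$ simulator calls, ignoring logarithms. Corollary 10 uses on the order of $(|\mathbb A|+|\mathbb B|)V_{\max}^2/((1-\gamma)\epsilon^2)$, again ignoring logarithms, and has no state-wise loss. By Theorem 11(a), its cost is optimal for the state-wise guarantee in every parameter, up to the factor $\ln(2|\mathbb A||\mathbb B|)$. We do not claim this optimality for the sup-norm guarantee alone.

Parts (b) and (c) separate games from MDPs. In an MDP, take one sample $q(a)$ per action and play $a$ with probability

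$$
p(a)\Big(1+\frac{q(a)-p\cdot q}{2V_{\max}}\Big).
$$

This is a linear update of the kind used in learning automata (Narendra and Thathachar, 1989). Its one-step gain is $\operatorname{Var}_p(M_x)/(2V_{\max})\ge\kappa g(x)^2/(2V_{\max})$. Thus a quadratic gain costs only $|\mathbb A|$ rollouts.

Once the opponent has two actions, even a gain proportional to $g^3/\ln(1/g)$ for small $g$ has infinite cost. A gain proportional to $g^3/\ln^2(1/g)$ has finite cost. The cause is (5): a mixed policy can remain optimal along an interval of games, and a lossless rule must reproduce one of its probabilities exactly on that whole interval.

## 5. Sparse Sampling in Place of a Best Response

Lossless rules of different accuracies can be mixed freely, because the coarse ones cannot undo the gains of the fine ones. This lets us dispense with $\pi^B$. As SGC suggest, we estimate $M_x$ by the sparse sampling method of Kearns et al. (1999).

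**Theorem 13** *There is a gain profile $\psi$, positive on $(0,\infty)$ and depending only on $\gamma$, $R_{\max}$, $|\mathbb A|$, and $|\mathbb B|$, with the following property. For every fully mixed $\pi^A$, a rule with no access to a best response achieves $\psi$ using at most $\ln(1/\kappa_x)$ expected simulator calls at $x$.*

**Proof.** Let $\hat V_0=0$. To compute $\hat V_h(x)$, average for each $b$ a total of $N$ independent copies of $R(x,a,b)+\gamma\hat V_{h-1}(x')$, with $a\sim p_x$ and $x'$ from the simulator. Then take the minimum over $b$. All these quantities are bounded by $V_{\max}$.

Put $e_h=\sup_xE|\hat V_h(x)-V(x)|$ and $\omega=V_{\max}\sqrt{2\ln(2|\mathbb A||\mathbb B|)/N}$. Each average has bias at most $\gamma e_{h-1}$, so Proposition 3(b) gives $e_h\le\omega+\gamma e_{h-1}$.

Let $\hat M(a,b)$ be the average of $N$ copies of $R(x,a,b)+\gamma\hat V_H(x')$. The same reasoning gives

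$$
E|\hat M-M_x|_\infty\le\omega+\gamma e_H\le\frac{\omega}{1-\gamma}+\gamma^{H+1}V_{\max}.
$$

For each $j\ge1$, choose $N$ and $H$ so that this is at most $2^{-j}/12$. Lemma 6 with $\beta=0$ gives a rule with one-step gain at least $(g(x)-2^{-j})_+$. It uses at most $C_j\ln(1/\kappa_x)$ expected calls, where $C_j\ge1$ depends only on $j$ and the listed parameters.

Run rule $j$ with probability $2^{-j}/C_j$, and play $p_x$ with the remaining probability. The expected cost is at most $\ln(1/\kappa_x)$. By concavity and Proposition 2, the mixture achieves

$$
\psi(t)=\sum_{j\ge1}\frac{2^{-j}}{C_j}(t-2^{-j})_+ . \qquad ∎
$$

The constants $C_j$ grow quickly, so the guaranteed gain is very small. The theorem shows that strict, lossless improvement needs neither a best response nor knowledge of the distance to equilibrium.

## 6. Conclusions

For fully mixed base policies, sampled look-ahead in zero-sum Markov games can be made exactly lossless, with a contraction error arbitrarily close to the optimal $4\epsilon$. For rollout, we determined the cost of the state-wise guarantee up to a logarithm of the number of actions, and we characterized the gain profiles that can be achieved at finite cost. None of the bounds depends on the size of the state space. We have not optimized the numerical constants in the sample sizes or tested the rules empirically.

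## References

M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

D. P. Bertsekas and D. A. Castañon. Rollout algorithms for stochastic scheduling problems. *Journal of Heuristics*, 5, 1999.

N. Cesa-Bianchi and G. Lugosi. *Prediction, Learning, and Games*. Cambridge University Press, 2006.

H. S. Chang and S. I. Marcus. Markov games: Receding horizon approach. Technical Report TR 2001-48, Institute for Systems Research, University of Maryland, 2001.

S. Dughmi, J. Hartline, R. Kleinberg, and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *STOC*, 2017.

M. D. Grigoriadis and L. G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. *Operations Research Letters*, 18, 1995.

W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58, 1963.

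O. Holtz, F. Nazarov, and Y. Peres. New coins from old, smoothly. *Constructive Approximation*, 33, 2011.

S. Kakade and J. Langford. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *Journal of Machine Learning Research*, 17, 2016.

M. S. Keane and G. L. O'Brien. A Bernoulli factory. *ACM Transactions on Modeling and Computer Simulation*, 4, 1994.

M. Kearns, Y. Mansour, and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In *IJCAI*, 1999.

M. Kearns, Y. Mansour, and S. Singh. Fast planning in stochastic games. In *UAI*, 2000.

K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos, and G. O. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 38, 2011.

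A. Lerer, H. Hu, J. Foerster, and N. Brown. Improving policies via search in cooperative partially observable games. In *AAAI*, 2020.

Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15, 2005.

K. S. Narendra and M. A. L. Thathachar. *Learning Automata: An Introduction*. Prentice Hall, 1989.

A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19, 2009.

Y. Oren et al. Towards optimal policy improvement. arXiv:2610.01566, 2026.

J. Pérolat, B. Scherrer, B. Piot, and O. Pietquin. Approximate dynamic programming for two-player zero-sum Markov games. In *ICML*, 2015.

J. Pérolat, B. Piot, B. Scherrer, and O. Pietquin. On the use of non-stationary strategies for solving two-player zero-sum Markov games. In *AISTATS*, 2016.

M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

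C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 63, 2015.

U. Savagaonkar, R. L. Givan, and E. K. P. Chong. Approximation results on sampling techniques for zero-sum, discounted Markov games. Manuscript, n.d.

L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences*, 39, 1953.

G. Tesauro and G. Galperin. On-line policy improvement using Monte-Carlo search. In *NIPS*, 1996.

G. Weisz, A. György, T. Kozuno, and Cs. Szepesvári. Confident approximate policy iteration for efficient local planning in $q^\pi$-realizable MDPs. In *NeurIPS*, 2022.

## Appendix A. Proofs of Supporting Results

**Proof of Proposition 2.** Let $\tilde T$ be the Bellman operator of the MDP that $B$ faces against $\tilde\pi^A$. It is a monotone contraction with fixed point $V^s_{\tilde\pi^A}$. Adding a constant $c$ to its argument adds $\gamma c$ to its value. Also, $(\tilde TV)(x)=\operatorname{sec}(M_x,\nu_x)$.

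The hypothesis therefore gives

$$
\tilde T(V-\lambda)\ge V+\psi(g)-\lambda\ge V-\lambda .
$$

So the iterates of $\tilde T$ from $V-\lambda$ increase to $V^s_{\tilde\pi^A}$, which proves the first claim.

Write $\Delta=\Delta(\pi^A)$. Since $V^*-TV\le\gamma\Delta$, we have $V^*-V\le\min\{\Delta,\ g+\gamma\Delta\}$. Where $g\ge(1-\gamma)\Delta$, use the first bound and the monotonicity of $\psi$. Elsewhere, use the second bound and the monotonicity of $t-\psi(t)$. In both cases,

$$
V^*-V-\psi(g)\le\Delta-\psi((1-\gamma)\Delta).
$$

Together with the first claim, this proves the second. ∎

**Proof of Lemma 12.** Let $\xi_1,\xi_2,\dots$ be the signs and $Y$ the output. We regard the auxiliary randomness as known at time zero, so that $\tau$ is a stopping time. For the first claim we may assume $E_0\tau<\infty$.

Put $X_n=\xi_1+\dots+\xi_n$ and

$$
Z_n=\max\{\sqrt n,|X_1|,\dots,|X_n|\},\qquad Z=Z_\tau .
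$$

Doob's $L^2$ inequality and Wald's identity give $E_0Z^2\le5E_0\tau$.

The likelihood ratio of mean $v$ against mean zero is the polynomial $\ell_n(v)=\prod_{i\le n}(1+v\xi_i)$. For complex $v$, we have $|1+v\xi_i|^2\le\exp(2\xi_i\operatorname{Re}v+|v|^2)$, and so

$$
|\ell_n(v)|\le\exp\big(|v|Z_n+|v|^2Z_n^2/2\big). \tag{8}
$$

Fix $0<u<1/5$, and let $\rho$ be the first $n$ with $Z_n\ge1/u$. This is a bounded stopping time, $Z_\rho\le1/u+1\le2/u$, and $\{\rho\le\tau\}=\{Z\ge1/u\}$. For real $|v|\le5u$, (8) gives

$$
P_v[Z\ge1/u]=E_0[\ell_\rho(v);\ \rho\le\tau]=O(P_0[Z\ge1/u]).
$$

Consequently,

$$
m(v)=E_0[Y\ell_\tau(v);\ Z<1/u]+O(P_0[Z\ge1/u]). \tag{9}
$$

Since $m$ vanishes at negative arguments, $m(u)$ equals the third difference

$$
m(u)-3m(-u)+3m(-3u)-m(-5u).
$$

Suppose $0<Z<1/u$. By (8), $\ell_\tau$ is bounded by a universal constant on the disc $|v|\le6/Z$. Cauchy's estimate then gives $|\ell_\tau'''(v)|=O(Z^3)$ for $|v|\le5/Z$, a range that contains $[-5u,u]$. So the corresponding third difference of $\ell_\tau$ is $O(u^3Z^3)$. If $Z=0$, then $\ell_\tau=1$ and the difference is zero.

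Substituting in (9), we obtain

$$
|m(u)|=O\big(E_0\min\{1,(uZ)^3\}\big).
$$

Since $\int_0^\infty\min\{1,(uZ)^3\}u^{-3}\,du=3Z^2/2$, the first claim follows from Tonelli's theorem and the bound on $E_0Z^2$.

For the second claim, fix $u\in(-1,1)$. For every $v\in(-1,1)$,

$$
m(v)=\sum_{n\ge0}E_u\Big[Y\frac{\ell_n(v)}{\ell_n(u)};\ \tau=n\Big].
$$

The $n$th term is a polynomial in $v$. For complex $v$, its modulus is at most

$$
\Big(1+\frac{|v-u|}{1-|u|}\Big)^nP_u[\tau=n].
$$

If $\tau$ has a finite exponential moment under $P_u$, the series converges uniformly in a complex neighborhood of $u$. Thus $m$ is real analytic on $(-1,1)$. It vanishes on $(-1,0)$, so it vanishes identically. ∎
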